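\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Operator commutativity and higher rank rigidity in semi-FTvN systems induced by hyperbolic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete hyperbolic polynomial $p$ of degree $n$ with direction $e$ and $p(e)=1$ induces a semi-FTvN system. We ask when every element $a$ of this system strongly commutes with some element outside $\spn\{e,a\}$. When $p$ is squarefree and the Galois group of its eigenvalues is doubly transitive, we show that this happens if and only if $p$ is the determinant of a simple Euclidean Jordan algebra of rank $n$ with unit $e$, restricted to a subspace of codimension at most $n-3$. When the Galois group is only assumed to act irreducibly on the span of the eigenvalue differences, the same result holds with FTvN systems coming from isoparametric submanifolds in place of Jordan algebras. An arbitrary hyperbolic system decomposes into systems satisfying the latter assumption. The proofs rest on a notion of operator commutativity for hyperbolic polynomials, for which commutants are linear subspaces and a Peirce-type decomposition holds.
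\end{abstract}

\section{Introduction}

The aim of this paper is to describe the hyperbolic polynomials for which strong commutativity is a nontrivial relation at every point.

Let $\V$ be a finite-dimensional real vector space and $p$ be a homogeneous polynomial of degree $n$ on $\V$ that is hyperbolic relative to $e$, with $p(e)=1$. Thus, for each $x$, the roots of $t\mapsto p(te-x)$ are real; listed in decreasing order, they form the eigenvalue vector $\lambda(x)\in\R^n$. Assume that $p$ is complete, which means that $\lambda$ vanishes only at zero. By Bauschke et al.\ \cite{bgls}, $\V$ then carries an inner product with
$$\|\lambda(x)\|=\|x\|\quad\mbox{and}\quad \ip{x}{y}\leq\ip{\lambda(x)}{\lambda(y)}\qquad(x,y\in\V).$$
In the terminology of Gowda and Sossa \cite{gs}, $(\V,\R^n,\lambda)$ is a {\it semi-FTvN system}, and $a$ and $b$ {\it strongly commute} if $\ip{a}{b}=\ip{\lambda(a)}{\lambda(b)}$. We refer to such a triple as a {\it hyperbolic system}. The narrower class of FTvN (Fan--Theobald--von Neumann) systems is defined by the condition $\max\{\ip{c}{x}:\lambda(x)=\lambda(u)\}=\ip{\lambda(c)}{\lambda(u)}$ for all $c,u$.

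The definition of an FTvN system guarantees a supply of strongly commuting pairs. In a hyperbolic system, the only evident partners of $a$ are the elements $sa+te$ with $s\geq0$. This suggests a question:
\begin{center}
{\it In which hyperbolic systems does every element $a$ strongly commute\\ with some element outside $\spn\{e,a\}$?}
\end{center}
We say that such a system has {\it higher rank}. Euclidean Jordan algebras of rank $n\geq3$ are examples. Further examples come from the observation in \cite{gs} that semi-FTvN systems, unlike FTvN systems, are inherited by subspaces: a subspace of such an algebra that contains $e$ and has codimension at most $n-3$ meets the span of every Jordan frame in dimension at least three. We prove a converse. By the {\it Galois group} of the system we mean the Galois group of $p(te-x)$, as a polynomial in $t$, over the field $\R(\V)$ of rational functions of $x$.

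\begin{theorem}\label{main}
Let $p$ be a squarefree complete hyperbolic polynomial of degree $n$ relative to $e$, with $p(e)=1$. Suppose that the Galois group is doubly transitive on the $n$ roots. Then the following are equivalent:
\begin{itemize}
\item[$(a)$] The induced system has higher rank.
\item[$(b)$] $\V$ is a subspace of codimension at most $n-3$ in a simple Euclidean Jordan algebra of rank $n$ with unit $e$, and $p$ is the restriction of the determinant.
\end{itemize}
\end{theorem}

For an irreducible $p$, the Galois assumption holds for almost every choice of $e$ in the hyperbolicity cone. Statement $(a)$ mentions no product, no automorphisms, and no ambient space; the algebra in $(b)$, which may be larger than $\V$, has to be constructed. We obtain Theorem \ref{main} from three more general results. Call a hyperbolic system {\it simple} if its Galois group acts irreducibly on the real span of the differences of the roots.
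\begin{itemize}
\item {\it In any hyperbolic system, the elements that strongly commute with $a$ span the set of all $b$ such that $p$ splits into real linear factors on $\spn\{e,a,b\}$} (Theorem \ref{commutant}). We call this relation operator commutativity.
\item {\it Any hyperbolic system decomposes into simple ones, and operator commutativity can be tested in the components} (Proposition \ref{decomposition}).
\item {\it A simple system has higher rank if and only if it is a subspace, containing $e$ and of codimension at most $d-3$, of an isoparametric model of rank $d$} (Theorem \ref{rigidity}). Such a model is a composition of two FTvN systems.
\end{itemize}

We now mention related work. For matrix pencils, splitting into linear factors is the property L of Motzkin and Taussky \cite{mt}. The use of the Lax conjecture to describe strong commutativity of a single pair appears in Gowda \cite{gowda}, Section 5. Wei \cite{wei} has recently characterized products of powers of Jordan determinants among hyperbolic polynomials by a condition at one point of the cone; there, $\V$ itself is the algebra. The shape of our results is suggested by the rank rigidity theorems of Ballmann \cite{ballmann} and Burns and Spatzier \cite{bs}, and by that of Olmos \cite{olmos} for homogeneous submanifolds. The nearest analog is due to Zimmer \cite{zimmer}: an irreducible properly convex domain in which every segment lies in a properly embedded simplex (of dimension at least two) is symmetric, provided that a discrete group of automorphisms acts cocompactly on it. Corollary \ref{direction free} below is a statement of this kind for hyperbolicity cones that needs no group action.

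The paper is organized as follows. Section 2 treats operator commutativity and rank, and Section 3 treats simple systems. In Section 4, we obtain a Peirce-type decomposition at a generic element. In Section 5, we construct a connection on an auxiliary vector bundle and show that it is flat for simple systems of higher rank. Its parallel sections form the ambient space in the rigidity theorems, which are proved in Section 6.

\section{Operator commutativity in a hyperbolic system}

Throughout, $(\V,\R^n,\lambda)$ is the hyperbolic system induced by $p$ and $e$, with $p(e)=1$. We write $\one$ for the vector of ones and $\xi^\downarrow$ for the decreasing rearrangement of $\xi\in\R^n$. We have $p(x)=\prod_i\lambda_i(x)$, $\lambda(x+se)=\lambda(x)+s\one$, and $\ip{x}{e}=\sum_i\lambda_i(x)$. The following facts are known.
\begin{itemize}
\item[(P1)] For $a,b\in\V$, there are real symmetric $n\times n$ matrices $A,B$ with $\lambda(sa+tb)=\lambda(sA+tB)$ for all $s,t\in\R$ \cite{hv,lpr,gurvits}.
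\item[(P2)] The functions $\lambda_1+\cdots+\lambda_k$ are convex \cite{bgls}.
\item[(P3)] $a$ and $b$ strongly commute if and only if $\lambda(a+b)=\lambda(a)+\lambda(b)$ (\cite{gs}, Proposition 3.5).
\end{itemize}

\begin{definition}\label{opcomm}
Elements $a,b\in\V$ operator commute if there exist $\xi,\eta\in\R^n$ such that
$$\lambda(sa+tb)=(s\xi+t\eta)^\downarrow\quad\mbox{for all }s,t\in\R,$$
or, equivalently, if $p$ is a product of real linear forms on $\spn\{e,a,b\}$. The commutant $C(a)$ is the set of all elements that operator commute with $a$.
\end{definition}

For a real univariate polynomial $f$, the function $\Psi_f(x):=\sum_if(\lambda_i(x))$ is a polynomial on $\V$. Given $a$, choose $f$ so that
\begin{equation}\label{hermite}
f'(\theta)=\theta\quad\mbox{and}\quad f''(\theta)=0\quad\mbox{for every eigenvalue $\theta$ of $a$},
\end{equation}
and let $G_a:=\Psi_f''(a)$, a symmetric bilinear form on $\V$.

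\begin{theorem}\label{commutant}
The form $G_a$ is positive semidefinite and independent of the choice of $f$, and $C(a)=\ker G_a$. Moreover, $C(a)$ is the linear span of the elements that strongly commute with $a$.
\end{theorem}

\begin{proof}
Given $b$, take $A$ and $B$ as in (P1), with $A$ diagonal with entries $a_i$. The second derivative of $\varepsilon\mapsto\operatorname{tr}f(A+\varepsilon B)$ at zero is $\sum_{i,j}f'[a_i,a_j]B_{ij}^2$, where $f'[a_i,a_j]$ is the divided difference of $f'$ (equal to $f''(a_i)$ when $a_i=a_j$). By (\ref{hermite}),
$$G_a(b,b)=\sum_{a_i\neq a_j}B_{ij}^2.$$
This proves the first two claims. If $G_a(b,b)=0$, then $AB=BA$, and simultaneous diagonalization gives $b\in C(a)$. Conversely, suppose that $\lambda(a+\varepsilon b)=(\xi+\varepsilon\eta)^\downarrow$ for all $\varepsilon\geq0$. Then $G_a(b,b)=\sum_if''(\xi_i)\eta_i^2=0$. This applies when $b\in C(a)$ and, by (P3), when $b$ strongly commutes with $a$.

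Finally, let $b\in C(a)$, with $\xi,\eta$ as in Definition \ref{opcomm}. For large $s$, the vectors $\xi$ and $s\xi+\eta$ are similarly ordered. By (P3), $a$ strongly commutes with $sa+b$. As $a$ strongly commutes with itself, the last claim follows.
\end{proof}

\noindent{\bf Remarks.} By the last claim, Definition \ref{opcomm} has its usual meaning in a Euclidean Jordan algebra. Combined with Theorem 3.6 of \cite{gs}, it also shows that operator commutativity lies between strong commutativity and commutativity relative to the automorphism group.

\medskip

Let $q(t,x)$ be the squarefree part of $p(te-x)$, taken monic in $t$. We call $x$ {\it regular} if the discriminant of $q(\cdot,x)$ is nonzero, that is, if $x$ has the largest possible number of distinct eigenvalues. The map $\lambda$ is analytic near regular points.

\begin{definition}
The rank of the system is $r:=\min\{\dim C(a):a\in\V\}$.
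\end{definition}

\begin{proposition}\label{regular}
\begin{itemize}
\item[$(a)$] We have $\dim C(x)=r$ on a nonempty Zariski open set. The system has higher rank if and only if $r\geq3$.
\item[$(b)$] Let $x$ be regular and $b\in C(x)$. Then $\lambda(b)=(\lambda'(x)b)^\downarrow$ and $\lambda''(x)(b,\cdot)=0$. Also, $C(x)\subseteq C(b)$, with equality if $b$ is regular.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ Let $g(t,x)$ be the inverse of $\partial q/\partial t$ modulo $q$. Its coefficients are rational in $x$ and defined at all regular points. Since $f'=t-qg$ satisfies (\ref{hermite}), $G_x$ is a rational function of $x$ on the regular set. So $\dim C(x)$ is constant on a nonempty Zariski open set. Operator commutativity is a closed relation, as $\|\xi\|=\|a\|$ and $\|\eta\|=\|b\|$ in Definition \ref{opcomm}. Hence $\dim C(\cdot)$ is upper semicontinuous, and the constant is $r$. The second statement now follows from Theorem \ref{commutant}.

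$(b)$ Take $\xi,\eta$ for the pair $x,b$. After permuting the coordinates, $\lambda(x+\varepsilon b)=\xi+\varepsilon\eta$ for small $\varepsilon\geq0$. Thus $\lambda'(x)b=\eta$ and $\lambda''(x)(b,b)=0$. The Hessians of the functions in (P2) are positive semidefinite, so $b$ lies in their kernels, and $\lambda''(x)(b,\cdot)=0$. On the subspace $C(x)$, which contains $e$, we have shown that $p(b)=\prod_i(\lambda'(x)b)_i$. Hence any two elements of $C(x)$ operator commute, which gives $C(x)\subseteq C(b)$. If $b$ is regular, we may interchange $x$ and $b$.
\end{proof}

\begin{example}\label{section}
Let $\V$ be a subspace of codimension $c$ in a Euclidean Jordan algebra of rank $n$, with $e\in\V$ and $p=\det$. Each $a\in\V$ lies in the span of a Jordan frame, and the intersection of this span with $\V$ lies in $C(a)$. Hence $r\geq n-c$.
\end{example}

\begin{example}\label{product}
For the polynomial $p_1(x_1)p_2(x_2)$ on $\V_1\times\V_2$, the commutant of $(a_1,a_2)$ contains $C(a_1)\times C(a_2)$. So a product of any two systems of dimension at least two has higher rank.
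\end{example}

\section{Simple systems}

In view of Example \ref{product}, a rigidity theorem needs an irreducibility assumption. Fix an open ball $\Omega$ of regular points $x$ with $\dim C(x)=r$. The analytic functions $\lambda_1,\ldots,\lambda_n$ on $\Omega$ generate a splitting field $L$ of $p(te-x)$ over $\R(\V)$. Let $\Gamma$ be its Galois group. As derivations extend uniquely from $\R(\V)$ to $L$, the action of $\Gamma$ commutes with partial differentiation. Put
$$\Lambda:=\spn\lambda(\Omega)=\R\one\oplus\Lambda_0,\qquad\Lambda_0:=\Lambda\cap\one^\perp.$$
For $g\in\Gamma$, choose a permutation matrix $P_g$ with $g(\lambda)=P_g\lambda$. It preserves $\Lambda^\perp$, which is the space of real linear relations among the $\lambda_i$, and so it preserves $\Lambda$ and $\Lambda_0$. Subspaces preserved by every $P_g$ will be called $\Gamma$-invariant.

\begin{definition}
The system is simple if $\Lambda_0$ is nonzero and has no nonzero proper $\Gamma$-invariant subspace.
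\end{definition}

The map $t\mapsto\ip{t}{\lambda}$ identifies $\Lambda_0$ with the real span of the differences $\lambda_i-\lambda_j$ in $L$. So this agrees with the definition in the Introduction and does not depend on $\Omega$. If $p$ is squarefree, $n\geq2$, and $\Gamma$ is doubly transitive, then $\one^\perp$ is irreducible; hence $\Lambda=\R^n$ and the system is simple.

\begin{example}
Let $\mathcal S^n$ be the space of real symmetric matrices, $n\geq4$, and let $\V=\{X\in\mathcal S^n:X_{1n}=0\}$ with $p=\det$. This space contains the block diagonal spaces $\mathcal S^{n-1}\oplus\R$ and $\R\oplus\mathcal S^{n-1}$. Specializing to the first, we see that $\Gamma$ contains the symmetric group on $n-1$ of the roots. If $\Gamma$ fixed the remaining root, that root would be a linear form equal to $X_{nn}$ on the first space and to $X_{11}$ on the second, which is impossible. So $\Gamma$ is the full symmetric group, and the system is simple and of higher rank. It is not an FTvN system. Indeed, if $X\in\V$ has distinct eigenvalues and $X^2\notin\V$, then $\dim C(X)=n-1$, so that $\lambda(C(X))\neq\lambda(\V)$.
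\end{example}

The next result reduces commutativity in a general system to the simple case. Write $\Lambda_0=\Lambda_1\oplus\cdots\oplus\Lambda_k$ as an orthogonal sum of irreducible $\Gamma$-invariant subspaces, and let $\Pi_j$ be the orthogonal projection of $\R^n$ onto $\R\one\oplus\Lambda_j$.

\begin{proposition}\label{decomposition}
The function $\prod_i(\Pi_j\lambda)_i$ on $\Omega$ is the restriction of a polynomial $p_j$ that is hyperbolic relative to $e$. On the quotient $\V_j$ of $\V$ by the lineality space of $p_j$, it induces a simple system. Two elements of $\V$ operator commute if and only if their images in every $\V_j$ do.
\end{proposition}

\begin{proof}
As $\Pi_j$ commutes with each $P_g$, the elementary symmetric functions of the entries of $\Pi_j\lambda$ are fixed by $\Gamma$. They are also integral over the polynomial ring $\R[\V]$, so they are polynomials. Let $p_j$ be the last of them. It is homogeneous of degree $n$, and $p_j(x+te)=\prod_i(t+(\Pi_j\lambda(x))_i)$ for $x\in\Omega$.

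Let $x\in\V$ be arbitrary. Evaluation at $x$ extends from $\R[\V]$ to a homomorphism from the integral extension $\R[\V][\lambda_1,\ldots,\lambda_n]$ into $\C$. The image $\zeta(x)$ of $\lambda$ is a rearrangement of $\lambda(x)$, it lies in $\Lambda$, and the entries of $\Pi_j\zeta(x)$ are the roots of $p_j(te-x)$. So $p_j$ is hyperbolic. It descends to a complete hyperbolic polynomial on $\V_j$ \cite{garding}. Its Galois groups over $\R(\V_j)$ and $\R(\V)$ agree, as the latter field is purely transcendental over the former, and the differences of its roots span a copy of $\Lambda_j$. Hence the induced system is simple.

Suppose that $a,b$ operator commute for $p$. There being finitely many permutations, $\zeta(a+sb)$ agrees with one affine function of $s$ for infinitely many $s$. The same is then true of $\Pi_j\zeta(a+sb)$, so the polynomial $p_j(a+sb+te)$ in $(s,t)$ splits into affine factors. This is operator commutativity for $p_j$. The converse is proved in the same way, since $\zeta$ is a fixed linear function of $\Pi_1\zeta,\ldots,\Pi_k\zeta$.
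\end{proof}

\section{Roots and a Peirce-type decomposition}

In this section, the system is arbitrary. We shall replace $\Omega$ by a smaller ball finitely many times; by analyticity, this changes neither $\Lambda$ nor $\Gamma$. For $x\in\Omega$, let
$$J_x:=\lambda'(x):\V\to\Lambda,\qquad H_x:=\lambda''(x):\V\times\V\to\Lambda_0.$$
We often omit $x$. From (\ref{hermite}), and by differentiating $\|\lambda(x)\|^2=\|x\|^2$ twice,
\begin{equation}\label{metric}
G(u,v)=\ip{\lambda}{H(u,v)},\qquad\ip{Ju}{Jv}+G(u,v)=\ip{u}{v}.
\end{equation}
By Proposition \ref{regular}$(b)$,
\begin{equation}\label{flat}
C(y)=C(x)\quad\mbox{and}\quad J_y=J_x\qquad\mbox{for all }y\in\Omega\cap C(x).
\end{equation}
The spaces $C(x)$ form an analytic vector bundle $C$ over $\Omega$. The quotient bundle $Q:=\V/C$ carries the inner product $G$; we write $\bar u$ for the class of $u$. For $t\in\Lambda$, define a self-adjoint operator $A_t=A_t(x)$ on $Q$ by
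$$G(A_t\bar u,\bar v)=\ip{t}{H(u,v)}.$$
Then $A_{\lambda(x)}(x)=I$ and $A_{\one}=0$. Below, $\partial_u$ denotes the directional derivative.

\begin{lemma}\label{splitting}
If $b$ is a section of $C$, then $\overline{\partial_ub}=A_{Jb}\,\bar u$, and $A_{Jb}$ commutes with every $A_t$.
\end{lemma}

\begin{proof}
For a constant $v$, we have $\ip{Jb}{Jv}=\ip{b}{v}$ by (\ref{metric}). Differentiate along $u$ and use $H(u,b)=0$ to get
$$\ip{Jb}{H(u,v)}=\ip{\partial_ub}{v}-\ip{J\partial_ub}{Jv}=G(\partial_ub,v).$$
This is the first claim. Differentiating $H(b,v)=0$ gives $H(\partial_ub,v)=-\lambda'''(b,u,v)$, which is symmetric in $u$ and $v$. So $A_tA_{Jb}$ is self-adjoint, and the two factors commute.
\end{proof}

Up to sign, $b\mapsto A_{Jb}$ is what is called the splitting tensor in the theory of nullity foliations \cite{dt}. By the lemma, there is an orthogonal decomposition at each $x\in\Omega$,
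$$Q=\bigoplus_\alpha Q_\alpha,\qquad A_{Jb}=\alpha(b)I\ \mbox{ on }Q_\alpha\quad(b\in C(x)),$$
indexed by distinct linear forms $\alpha$ on $C(x)$, which we call {\it roots}. Every $A_t$ preserves every $Q_\alpha$. We have $\alpha(e)=0$ and $\alpha(x)=1$, so any two roots are linearly independent. Let $S_\alpha\supseteq C$ be the preimage of $Q_\alpha$ in $\V$. (For a diagonal matrix $x$ in $\mathcal S^n$ with distinct entries, the roots are $b\mapsto(b_{ii}-b_{jj})/(x_{ii}-x_{jj})$ and the $Q_\alpha$ are the off-diagonal Peirce spaces.)

Since $G$ is rational, we may assume that $C$ has a frame of rational sections on $\Omega$. Choose a point where the number of roots is largest, and a rational section $b_0$ of $C$ on which the roots take distinct values at that point. Nearby, the eigenvalues of $A_{Jb_0}$ have constant multiplicities. So, after shrinking $\Omega$, the roots $\alpha=\alpha_x$ and the spaces $Q_\alpha$, $S_\alpha$ are analytic in $x$.

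\begin{theorem}\label{peirce}
For $x\in\Omega$ and $w\in C(x)$, we have $C(w)/C(x)=\bigoplus_{\alpha(w)=0}Q_\alpha$.
\end{theorem}

\begin{proof}
Take a section $b$ of $C$ with $b(x)=w$. By (\ref{flat}), $J_{y+\varepsilon b(y)}=J_y$ for $y$ near $x$ and small $\varepsilon$. Differentiating at $y=x$ along $u\in S_\alpha$ and using Lemma \ref{splitting}, we get $(1+\varepsilon\alpha(w))H_{x+\varepsilon w}(u,\cdot)=H_x(u,\cdot)$. Put $\theta:=J_xw$ and $\ell:=\lambda(x)$. By homogeneity, for large $s$,
$$\lambda(w+sx)=\theta+s\ell,\quad J_{w+sx}=J_x,\quad H_{w+sx}(u,\cdot)=\frac{H_x(u,\cdot)}{s+\alpha(w)}\quad(u\in S_\alpha).$$
Now let $u\in\V$, with $\bar u=\sum\bar u_\alpha$ and $u_\alpha\in S_\alpha$. For any polynomial $f$ and large $s$, the chain rule gives
$$\Psi_f''(w+sx)(u,u)=\sum_if''(\theta_i+s\ell_i)(J_xu)_i^2+\sum_\alpha\frac{\ip{f'(\theta+s\ell)}{H_x(u_\alpha,u_\alpha)}}{s+\alpha(w)},$$
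where $f'$ is applied entrywise. Both sides are rational in $s$, so they agree identically. The entries of $\theta$ are the eigenvalues of $w$. Choose $f$ as in (\ref{hermite}) for $w$. Then $f'(\theta+s\ell)=\theta+O(s^2)$, so the numerator indexed by $\alpha$ is $\alpha(w)G_x(u_\alpha,u_\alpha)+O(s^2)$. Letting $s\to0$, we obtain
$$G_w(u,u)=\sum_{\alpha(w)\neq0}G_x(u_\alpha,u_\alpha).$$
The result follows from Theorem \ref{commutant}.
\end{proof}

\begin{corollary}\label{slices}
Let $x\in\Omega$ and $\alpha$ be a root.
\begin{itemize}
\item[$(a)$] For all $y\in S_\alpha(x)$ near $x$, we have $S_\alpha(y)=S_\alpha(x)$, $\ker\alpha_y=\ker\alpha_x$, and $J_y=J_x$ on $\ker\alpha_x$.
\item[$(b)$] The function $\alpha(b_0)$ belongs to $L$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $w\in\ker\alpha_x$ be annihilated by no other root. Such $w$ are dense in $\ker\alpha_x$, and $C(w)=S_\alpha(x)$ by Theorem \ref{peirce}.

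$(a)$ If $y\in S_\alpha(x)$ is near $x$, then $w\in C(y)$ and $\beta_y(w)\neq0$ for $\beta\neq\alpha$. As $\dim C(w)>r$, Theorem \ref{peirce} at $y$ gives $\alpha_y(w)=0$ and $C(w)=S_\alpha(y)$. Also, $y\mapsto J_yw$ has derivative $H_y(\cdot,w)=0$ at such points. Now let $w$ run over a basis of $\ker\alpha_x$.

$(b)$ As $C(w)\neq C(x)$, the element $w$ is not regular. Hence $(Jw)_i=(Jw)_j$ for some $i,j$ with $\lambda_i\neq\lambda_j$. One such pair serves for all $w\in\ker\alpha_x$, and then
$$\alpha(b_0)=\frac{(Jb_0)_i-(Jb_0)_j}{\lambda_i-\lambda_j}\quad\mbox{at }x.$$
By analyticity, one pair serves for all $x\in\Omega$.
\end{proof}

A {\it slice} $\Sigma_\alpha(x)$ will mean any ball around $x$ in $S_\alpha(x)$ that is contained in $\Omega$ and on which Item $(a)$ holds. In particular, the distribution $S_\alpha$ is integrable and the slices are pieces of its leaves.

\section{The connection induced by the eigenvalue map}

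\subsection{Construction and general properties}

Consider the Euclidean vector bundle $E:=\Lambda\oplus Q$ over $\Omega$. For a $\Lambda$-valued function $t$ and vector fields $u,v$, put
\begin{equation}\label{connection}
\nabla_u(t+\bar v):=\big(\partial_ut-H(u,v)\big)+\big(\overline{\partial_uv}+A_{t-Jv}\,\bar u\big).
\end{equation}
By Lemma \ref{splitting}, the right-hand side vanishes when $t=0$ and $v$ is a section of $C$. So $\nabla$ is a well-defined connection on $E$. Each $z\in\V$ gives a section $\hat z:=Jz+\bar z$. For constant $t\in\Lambda$ and $y,z\in\V$,
\begin{equation}\label{basic}
\nabla_ut=A_t\bar u,\qquad\nabla_u\hat z=0,\qquad\ip{\hat y}{\hat z}=\ip{y}{z}.
\end{equation}
For $x\in\Omega$, the value of $\hat x$ at $x$ is $\lambda(x)$. The sections $t$ and $\hat z$ span $E$. From (\ref{basic}) and $\partial_u\ip{t}{\hat z}=\ip{t}{H(u,z)}=\ip{\nabla_ut}{\hat z}$, we see that $\nabla$ preserves the inner product.

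The curvature $R(u,v)$ of $\nabla$ is skew-adjoint and annihilates every $\hat z$. For constant $s,t\in\Lambda$,
\begin{equation}\label{curvature}
\ip{R(u,v)s}{t}=G(A_s\bar u,A_t\bar v)-G(A_s\bar v,A_t\bar u).
\end{equation}
Hence {\it $R(u,v)=0$ whenever the right-hand side of $(\ref{curvature})$ vanishes for all $s,t$.} This is so when $u\in S_\alpha$ and $v\in S_\beta$ with $\alpha\neq\beta$. For such vector fields and constant $t$, the equation $R(u,v)t=0$ reads
\begin{equation}\label{codazzi}
\nabla_u(A_t\bar v)-\nabla_v(A_t\bar u)=A_t\overline{[u,v]}.
\end{equation}
Finally, Corollary \ref{slices}$(a)$ and (\ref{connection}) show that
\begin{equation}\label{preserve}
\mbox{for $u\in S_\alpha$, $\nabla_u$ preserves $\Lambda\oplus Q_\alpha$, and hence also $\textstyle\bigoplus_{\beta\neq\alpha}Q_\beta$.}
\end{equation}

\begin{lemma}\label{transport}
Let $\alpha\neq\beta$ and $y\in\Sigma_\alpha(x)$. There is an isometry $U:Q_\beta(x)\to Q_\beta(y)$ such that, with all operators restricted to $Q_\beta$,
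$$U^{-1}A_t(y)U=A_t(x)\,A_{\lambda(y)}(x)^{-1}\qquad(t\in\Lambda).$$
\end{lemma}

\begin{proof}
Let $u$ be a section of $S_\alpha$ equal to $y-x$ on the slice, and let $\pi$ be the orthogonal projection of $E$ onto $Q_\beta$. For sections $v$ of $S_\beta$, set
$$D_1\bar v:=\pi\nabla_u\bar v,\qquad D_2\bar v:=\pi\overline{[u,v]}.$$
The second is well defined because $[u,v]\in S_\alpha$ when $v$ is a section of $C$. Both obey the Leibniz rule with respect to $u$, so they define parallel transports $U$ and $U_2$ along the segment from $x$ to $y$, and $U$ is an isometry. By (\ref{preserve}), $\pi\nabla_v(A_t\bar u)=0$. So (\ref{codazzi}) gives $D_1A_t=A_tD_2$, whence $A_t(y)U_2=UA_t(x)$. Taking $t=\lambda(y)$, we find $U_2=UA_{\lambda(y)}(x)$, and the formula follows.
\end{proof}

Define subspaces of $\Lambda_0$ by
$$N_\alpha(x):=\spn\{H_x(u,v):u,v\in S_\alpha(x)\},\qquad N_\alpha:=\sum_{x\in\Omega}N_\alpha(x).$$
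Thus $t\perp N_\alpha(x)$ if and only if $A_t(x)=0$ on $Q_\alpha$. The space $N_\alpha$ is nonzero and, by analyticity, is unchanged when $\Omega$ is shrunk.

\begin{lemma}\label{normals}
\begin{itemize}
\item[$(a)$] For $\beta\neq\alpha$, the space $N_\beta(y)$ is constant as $y$ varies in $\Sigma_\alpha(x)$.
\item[$(b)$] For every slice, $N_\alpha=\sum_{y\in\Sigma_\alpha(x)}N_\alpha(y)\subseteq\spn\lambda(\Sigma_\alpha(x))$.
\item[$(c)$] Each $g\in\Gamma$ induces a permutation $\alpha\mapsto\alpha'$ of the roots with $P_g^TN_\alpha=N_{\alpha'}$.
\end{itemize}
\end{lemma}

\begin{proof}
Item $(a)$ follows from Lemma \ref{transport}.

$(b)$ Suppose that $t\perp N_\alpha(y)$ for all $y\in\Sigma_\alpha(x)$. Choose vector fields, each a section of some $S_\beta$ with $\beta\neq\alpha$, whose values at $x$ give a basis of $\V/S_\alpha(x)$. By $(a)$, $N_\alpha(\cdot)$ is constant along their flows. By the inverse function theorem, applying these flows in succession to $\Sigma_\alpha(x)$ sweeps out a neighborhood of $x$. So $A_t=0$ on $Q_\alpha$ near $x$, hence on $\Omega$, and $t\perp N_\alpha$. The inclusion holds because each $N_\alpha(y)$ is spanned by second derivatives of the restriction of $\lambda$ to the slice.

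$(c)$ We have $g(J)=P_gJ$ and $g(H)=P_gH$, so the bilinear forms $B:=\ip{Jb_0}{H}$ and $G$ are fixed by $g$. By Corollary \ref{slices}$(b)$, the functions $\alpha(b_0)$ are exactly those $\kappa\in L$ for which $B-\kappa G$ has smaller rank than $G$, and the corresponding kernels (over $L$) are the $S_\alpha$. Thus $g$ permutes these kernels, say $S_\alpha\mapsto S_{\alpha'}$. Now $t\perp N_\alpha$ means that $\ip{t}{H}$ vanishes on $S_\alpha$. Applying $g$, we see that this is equivalent to $P_g^Tt\perp N_{\alpha'}$.
\end{proof}

\begin{lemma}\label{gauss}
Let $v$ be a section of $S_\beta$ such that $\nabla_u\bar v\in Q_\beta$ for all $u\in S_\alpha$ and all $\alpha\neq\beta$. Then $H_x(v,v')\perp N_\alpha(x)$ for all $x\in\Omega$, $v'\in S_\beta$, and $\alpha\neq\beta$.
\end{lemma}

\begin{proof}
Let $u$ and $v'$ be sections of $S_\alpha$ and $S_\beta$. By the assumption and (\ref{preserve}), the sections $\nabla_{v'}\bar v$, $\nabla_{v'}\nabla_u\bar v$, and $\nabla_{[u,v']}\bar v$ lie in $\Lambda\oplus Q_\beta$, so they are orthogonal to $\bar u$. Since $R(u,v')=0$ and $\nabla_u\bar u\in\Lambda\oplus Q_\alpha$,
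$$0=\ip{\nabla_u\nabla_{v'}\bar v}{\bar u}=-\ip{\nabla_{v'}\bar v}{\nabla_u\bar u}=-\ip{H(v,v')}{H(u,u)}.$$
The vectors $H_x(u,u)$ span $N_\alpha(x)$.
\end{proof}

\subsection{Simple systems of higher rank}

In this subsection, {\it the system is simple and $r\geq3$.} We first show that no single root is needed to span $\Lambda_0$.

\begin{proposition}\label{key}
There are at least two roots, and $\sum_{\alpha\neq\beta}N_\alpha=\Lambda_0$ for each root $\beta$.
\end{proposition}

\begin{proof}
If there were no roots, $\lambda$ would be linear on $\Omega$ and $\Gamma$ would be trivial, so that $\dim\Lambda=2$. This is impossible, as $J$ is injective on $C$. Hence the $\Gamma$-invariant space $\sum_\alpha N_\alpha$ is nonzero and equals $\Lambda_0$.

Let $Z_\beta$ be the orthogonal complement of $\sum_{\alpha\neq\beta}N_\alpha$ in $\Lambda_0$. It suffices to show that every $Z_\beta$ is zero. Suppose not. By Lemma \ref{normals}$(c)$ and simplicity, $\sum_\beta Z_\beta=\Lambda_0$.

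We claim that the spaces $N_\beta$ are mutually orthogonal. For $t\in Z_\beta$, the operator $A_t$ vanishes on every $Q_\alpha$ with $\alpha\neq\beta$. As $A_{\lambda(x)}(x)=I$, the sections $A_t\bar v$ with $t\in Z_\beta$ and $v\in S_\beta$ span $Q_\beta$. For these, and for $u\in S_\alpha$ with $\alpha\neq\beta$, (\ref{codazzi}) gives $\nabla_u(A_t\bar v)=A_t\overline{[u,v]}\in Q_\beta$. So $\nabla_u$ preserves $Q_\beta$. Lemma \ref{gauss} gives $N_\beta(x)\perp N_\alpha(x)$ for all $x$. By Items $(a)$ and $(b)$ of Lemma \ref{normals}, $N_\beta(x)\perp N_\alpha$, and the claim follows.

Consequently, $A_t$ has its range in $Q_\beta$ for $t\in N_\beta$. Together with (\ref{preserve}) and the previous paragraph, this shows that the subbundle $N_\beta\oplus Q_\beta$ is parallel. Therefore the squared length $q_\beta(z)$ of the component of $\hat z$ in this subbundle is constant on $\Omega$, and it defines a quadratic form $q_\beta$ on $\V$. Evaluating $\hat x$ at $x$, we see that on $\Omega$, $q_\beta(x)$ is the squared length of the projection of $\lambda(x)$ onto $N_\beta$. By simplicity, $\Gamma$ permutes the $N_\beta$, and hence these functions, transitively. But $\Gamma$ fixes polynomials. So all the forms $q_\beta$ are equal. Their sum is $\|z\|^2-\ip{z}{e}^2/n$; hence each vanishes only on $\R e$.

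Fix $x$ and $\beta$. As $r\geq3$, there is $w\in\ker\beta_x$ with $w\notin\R e$. Let $t:=J_xw$. By Corollary \ref{slices}$(a)$, for $y\in\Sigma_\beta(x)$ we have $A_t(y)=\beta_y(w)I=0$ on $Q_\beta$. By Lemma \ref{normals}$(b)$, $t\perp N_\beta$. As $t$ is the value of $\hat w$ at $x$, we get $q_\beta(w)=0$, a contradiction.
\end{proof}

In the next proof, we control one distribution by moving only along the others. This idea is used by Heintze and Liu \cite{hl} for isoparametric submanifolds.

\begin{theorem}\label{flatness}
The connection $\nabla$ is flat. After shrinking $\Omega$, there are a finite set $\Phi$ of constant vectors spanning $\Lambda_0$, and an orthogonal decomposition $Q=\bigoplus_{\rho\in\Phi}Q^\rho$, such that $\ip{\rho}{\lambda(x)}\neq0$ and
\begin{equation}\label{constant}
A_t(x)=\frac{\ip{\rho}{t}}{\ip{\rho}{\lambda(x)}}\,I\quad\mbox{on }Q^\rho\qquad(x\in\Omega,\ t\in\Lambda).
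\end{equation}
\end{theorem}

\begin{proof}
The left-hand side in Lemma \ref{transport} is self-adjoint. So, on $Q_\beta(x)$, the operator $A_{\lambda(y)}(x)$ commutes with every $A_t(x)$ whenever $y\in\Sigma_\alpha(x)$ and $\alpha\neq\beta$. By Lemma \ref{normals}$(b)$ and Proposition \ref{key}, these vectors $\lambda(y)$ and $\one$ span $\Lambda$. Hence all the $A_t$ commute, and $\nabla$ is flat by (\ref{curvature}).

After shrinking $\Omega$, the joint eigenspaces of the $A_t$ are analytic subbundles, each contained in some $Q_\beta$. On one of them, $A_t=\ip{\nu}{t}I$, where $\nu:\Omega\to\Lambda_0$ is analytic and $\ip{\nu}{\lambda}=1$. By Lemma \ref{transport} and continuity,
\begin{equation}\label{line}
\mbox{the line $\R\nu$ is constant on $\Sigma_\alpha(x)$ for all $\alpha\neq\beta$.}
\end{equation}
We must show that this line is constant on $\Omega$. Suppose not. Then, on a smaller ball, some ratio $\psi=\ip{\nu}{t_1}/\ip{\nu}{t_2}$ has a nowhere vanishing differential. By (\ref{line}), $d\psi$ vanishes on $S_\alpha$ for all $\alpha\neq\beta$, and in particular on $C$. So $d\psi=G(v,\cdot)$ for a section $v$ of $S_\beta$ with $\bar v\neq0$.

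We verify the assumption of Lemma \ref{gauss} for $v$. Let $u$ be a section of $S_\alpha$, $\alpha\neq\beta$. By (\ref{preserve}), it is enough to show that $\ip{\nabla_u\bar v}{\bar z}=0$ for sections $z$ of $S_\gamma$ with $\gamma\neq\alpha,\beta$. Since $\partial_u\psi=\partial_z\psi=0$, we have $G(v,[u,z])=0$. Fix $x$ and $b\in C(x)$. Write (\ref{codazzi}) for $u$, $z$, and the constant $t=J_xb$, and take the inner product with $\bar v$. As $\bar v$ is everywhere orthogonal to $A_t\bar z$ and $A_t\bar u$, we obtain, at $x$,
$$-\gamma(b)\ip{\bar z}{\nabla_u\bar v}+\alpha(b)\ip{\bar u}{\nabla_z\bar v}=\beta(b)\,G(v,[u,z])=0.$$
The forms $\alpha$ and $\gamma$ are linearly independent, so $\ip{\bar z}{\nabla_u\bar v}=0$, as required.

On a smaller ball, $\bar v$ has a nowhere vanishing component $\bar v'$ in one of the joint eigenspaces contained in $Q_\beta$, with associated vector $\nu'$. Then $H(v,v')=G(v',v')\nu'$, so Lemma \ref{gauss} gives $\nu'(x)\perp N_\alpha(x)$ for all $x$ and all $\alpha\neq\beta$. By (\ref{line}) for $\nu'$ and Lemma \ref{normals}$(b)$, $\nu'(x)\perp N_\alpha$ for all $\alpha\neq\beta$. As $\nu'(x)\neq0$, this contradicts Proposition \ref{key}.

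Thus every line $\R\nu$ is constant. Choosing a vector $\rho$ spanning each line gives (\ref{constant}). These vectors span $\sum_\alpha N_\alpha=\Lambda_0$.
\end{proof}

\section{Rigidity theorems}

\subsection{Isoparametric models}

A submanifold of a Euclidean space is {\it isoparametric} if its normal bundle is flat and the shape operator of each (local) parallel normal field has constant eigenvalues. It is {\it full} if it lies in no affine hyperplane. The standard examples are the principal orbits of isotropy representations of symmetric spaces. We use the following results of Terng; see also \cite{pt,bco}.
\begin{itemize}
\item[(T1)] A connected isoparametric submanifold lying in a sphere is an open part of a compact connected one lying in the same sphere \cite{terng87}.
\end{itemize}
Let $M$ be a compact, connected, full isoparametric submanifold of a Euclidean space $\U_0$, lying in a sphere around the origin. Its normal bundle has a parallel isometric trivialization $\iota_m:\Lambda_0\to\U_0$ $(m\in M)$. We add a line to both spaces, putting $\Lambda=\R\one\oplus\Lambda_0$, $\U=\R e\oplus\U_0$, and $\iota_m\one=e$, with $\|e\|=\|\one\|$. The reflections in the hyperplanes orthogonal to the curvature normals generate a finite group $W$ on $\Lambda$, the {\it Weyl group}.
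\begin{itemize}
\item[(T2)] The spaces $\iota_m\Lambda$ cover $\U$. If $\iota_mt=\iota_{m'}t'$, then $t'\in Wt$. For $m\in M$ and $\sigma\in W$, there is $m'\in M$ with $\iota_{m'}=\iota_m\sigma$ \cite{terng85,pt}.
\item[(T3)] For each $W$-invariant polynomial $F$ on $\Lambda$, there is a polynomial $\widetilde F$ on $\U$ with $\widetilde F(\iota_mt)=F(t)$ for all $m,t$ \cite{terng85}.
\item[(T4)] The orthogonal projection of $\{\iota_mt:m\in M\}$ onto $\iota_{m_0}\Lambda$ is $\iota_{m_0}\operatorname{conv}(Wt)$ \cite{terng86,pt}.
\end{itemize}
Fix a closed chamber of $W$, and let $\mu(\iota_mt)$ be the point of $Wt$ in it. By (T2), $\mu$ is well defined on $\U$, and by (T4),
$$\max\{\ip{c}{x}:\mu(x)=\mu(u)\}=\max_{\sigma\in W}\ip{\mu(c)}{\sigma\mu(u)}=\ip{\mu(c)}{\mu(u)}.$$
So $(\U,\Lambda,\mu)$ is an FTvN system.

\begin{definition}
Suppose, in addition, that $\Lambda$ is a subspace of $\R^n$, that $\one$ is the vector of ones, and that each element of $W$ is the restriction of a permutation of the coordinates. Then $(\U,\R^n,\mu^\downarrow)$ is called an isoparametric model of degree $n$ and rank $d:=\dim\Lambda$.
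\end{definition}

By (T3), $\widetilde p:=\prod_i\mu_i$ is then a polynomial on $\U$. It is complete and hyperbolic relative to $e$, with eigenvalue map $\mu^\downarrow$. So a model is a hyperbolic system, and it is the composition of the FTvN systems defined by $\mu$ and by decreasing rearrangement.

\begin{example}\label{singular}
Let $2\leq k<l$. On pairs $(s,X)$, with $s\in\R$ and $X$ a real $k\times l$ matrix, consider $\det(s^2I-XX^T)$ and $e=(1,0)$. The eigenvalues are $s$ plus or minus the singular values of $X$. This is a model of degree $2k$ and rank $k+1$, in which $M$ is a principal orbit of $SO(k)\times SO(l)$.
\end{example}

We now state our general result.

\begin{theorem}\label{rigidity}
For a simple hyperbolic system $(\V,\R^n,\lambda)$ of rank $r$, the following are equivalent:
\begin{itemize}
\item[$(a)$] $r\geq3$.
\item[$(b)$] There is an isoparametric model $(\U,\R^n,\mu^\downarrow)$ of some rank $d$, with the same $e$, such that $\V$ is a subspace of $\U$ of codimension at most $d-3$ and $\lambda=\mu^\downarrow$ on $\V$.
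\end{itemize}
When these hold, the model can be chosen so that $\Lambda=\spn\lambda(\Omega)$, the codimension is exactly $d-r$, and $W$ acts irreducibly on $\Lambda_0$.
\end{theorem}

\begin{proof}
$(b)\Rightarrow(a)$: Each $a\in\V$ lies in some $\iota_m\Lambda$. This space contains $e$, and $\widetilde p$ splits on it. Its intersection with $\V$ lies in $C(a)$ and has dimension at least three.

$(a)\Rightarrow(b)$: We proceed in three steps.

{\it Step 1: The space $\U$ and the manifold $M$.} Let $\U$ be the space of parallel sections of $E$ over the ball $\Omega$. By Theorem \ref{flatness}, evaluation at any $y\in\Omega$ is an isometry from $\U$ onto the fiber $E_y$; call its inverse $j_y$. By (\ref{basic}), $z\mapsto\hat z$ identifies $\V$ with a subspace of $\U$. With $d=\dim\Lambda$, its codimension is $(d+\dim Q)-(r+\dim Q)=d-r$. Moreover, for constant $t\in\Lambda$,
\begin{equation}\label{frame}
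j_y\lambda(y)=y,\qquad j_y\one=e,\qquad\partial_u(j_yt)=j_y(A_t\bar u).
\end{equation}
Let $\U_0:=e^\perp$. Choose $t_0\in\Lambda_0$ with $\ip{\rho}{t_0}\neq0$ for all $\rho\in\Phi$, and put $h(y):=j_yt_0$. This map takes values in a sphere of $\U_0$. By (\ref{constant}), $A_{t_0}$ is invertible, so $h'(y)$ has kernel $C(y)$ and range $j_yQ$. After shrinking $\Omega$, $h(\Omega)$ is a submanifold of $\U_0$ whose normal space at $h(y)$ is $j_y\Lambda_0$. By (\ref{frame}), $j_yt$ is constant on the fibers of $h$ and defines a parallel normal field. By (\ref{constant}), its shape operator has the constant eigenvalues $-\ip{\rho}{t}/\ip{\rho}{t_0}$. So $h(\Omega)$ is isoparametric. It is full, since a constant normal vector would correspond to some $t\in\Lambda_0$ orthogonal to $\Phi$. By (T1), it is an open part of a compact connected $M$, whose trivialization we choose so that $\iota_{h(y)}=j_y|_\Lambda$.

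{\it Step 2: $W$ acts by permutations.} First, $M$ and $m\mapsto\iota_m$ are analytic. Indeed, $m=\iota_mt_0$, and $t_0$ lies on no wall of $W$, so there are $W$-invariant polynomials $F_1,\ldots,F_d$ whose gradients at $t_0$ form a basis of $\Lambda$. The polynomials $\widetilde F_k$ are constant on $M$, and $\grad\widetilde F_k(m)=\iota_m\grad F_k(t_0)$. So $M$ is open in the regular part of a level set, and $\iota_m$ is polynomial in $m$.

Let $B_m:\Lambda\to\V^\perp$ be $\iota_m$ followed by the orthogonal projection onto the complement of $\V$ in $\U$. For $m=h(y)$, the kernel of $B_m$ is $J_yC(y)$, of dimension $r$; so $B_m$ is onto. For these $m$, Proposition \ref{regular}$(b)$ gives
\begin{equation}\label{split}
p(\iota_mt)=t_1t_2\cdots t_n\qquad(t\in\ker B_m).
\end{equation}
For arbitrary $m\in M$, the operator
$$K_m:=\det(B_mB_m^T)I-B_m^T\operatorname{adj}(B_mB_m^T)B_m$$
(read as $I$ if $d=r$) maps $\Lambda$ into $\ker B_m$, and onto $\ker B_m$ when $B_m$ is onto. The analytic identity $p(\iota_mK_mt)=\prod_i(K_mt)_i$ holds for $m\in h(\Omega)$, hence on all of $M$. Thus (\ref{split}) holds whenever $B_m$ is onto.

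Let $\sigma\in W$ and $y\in\Omega$. By (T2), there is $m$ with $\iota_m=\iota_{h(y)}\sigma^{-1}$. Then $B_m$ is onto and $\iota_m(\sigma\lambda(y)+s\one)=y+se\in\V$. By (\ref{split}),
$$p(y+se)=\prod_i\big((\sigma\lambda(y))_i+s\big)\qquad(s\in\R).$$
So $\sigma\lambda(y)$ is a rearrangement of $\lambda(y)$. By analyticity, one permutation serves for all $y\in\Omega$, and $\sigma$ agrees with it on $\Lambda$.

{\it Step 3: Conclusion.} We now have a model. By (\ref{frame}), $\widetilde p=p$ on $\Omega$, hence on $\V$, and so $\lambda=\mu^\downarrow$ on $\V$. If $F$ is a $W$-invariant polynomial, then $F(\lambda)=\widetilde F$ on $\Omega$ is fixed by $\Gamma$; that is, $F(P_g\lambda)=F(\lambda)$. Invariant polynomials separate the orbits of $W$, so $P_g\lambda(y)\in W\lambda(y)$ for all $y\in\Omega$. As in Step 2, $P_g$ agrees on $\Lambda$ with an element of $W$. Since the system is simple, $W$ is irreducible on $\Lambda_0$.
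\end{proof}

\noindent{\bf Remarks.} By Thorbergsson's theorem \cite{thorbergsson}, a compact, full, irreducible isoparametric submanifold of codimension at least three is a principal orbit of the isotropy representation of a symmetric space. So the model constructed above comes from a symmetric space when $d\geq4$. When $d=3$, we have $\V=\U$, and $M$ is an isoparametric hypersurface of a sphere.

\subsection{Euclidean Jordan algebras}

\begin{proof}[Proof of Theorem \ref{main}]
The implication $(b)\Rightarrow(a)$ is Example \ref{section}. Assume $(a)$. Then $n\geq r\geq3$, the system is simple, and $\Lambda=\R^n$. Let $\U$ be the model given by Theorem \ref{rigidity}, in which $\V$ has codimension $n-r\leq n-3$. A permutation matrix that is a reflection is a transposition. So each curvature normal is a multiple of some $\varepsilon_i-\varepsilon_j$, where $\varepsilon_1,\ldots,\varepsilon_n$ is the standard basis of $\R^n$.

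By (T3), $c:=\sum_i\mu_i^3$ is a cubic form on $\U$. Define a commutative product on $\U$ by
$$\ip{x\circ y}{z}:=\tfrac16\,c'''(x,y,z).$$
The inner product is associative for this product, and $z\circ z=\frac13\grad c(z)$. When $t$ has distinct entries, $(m,t)\mapsto\iota_mt$ is a local diffeomorphism whose derivatives in $m$ are orthogonal to $\iota_m\R^n$. Hence, writing $t^2$ for the entrywise square,
\begin{equation}\label{square}
\iota_mt\circ\iota_mt=\iota_m(t^2),
\end{equation}
first for such $t$ and then for all $t$ by continuity. Let $u$ be a tangent vector of $M$ at $m$ in the curvature distribution belonging to $\varepsilon_i-\varepsilon_j$. Then $\partial_u(\iota_mt)=\kappa(t_i-t_j)u$, with $\kappa\neq0$ independent of $t$. Differentiating (\ref{square}) along $u$ gives
\begin{equation}\label{half}
\iota_mt\circ u=\tfrac12(t_i+t_j)\,u.
\end{equation}
By (\ref{square}) and (\ref{half}), the multiplication operators $L_z$ with $z\in\iota_m\R^n$ are simultaneously diagonal, and $L_e=I$. Every $z\in\U$ lies, together with $z\circ z$, in some $\iota_m\R^n$. So $L_z$ commutes with $L_{z\circ z}$, which is the Jordan identity. Thus $\U$ is a Euclidean Jordan algebra with unit $e$.

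The elements $\iota_m\varepsilon_i$ are orthogonal idempotents with sum $e$. They are primitive because, by (\ref{half}), their Peirce $1$-spaces are one-dimensional. Hence $\U$ has rank $n$ and determinant $\widetilde p$. The restriction $p$ of this determinant is irreducible, as $\Gamma$ is transitive. So $\U$ is simple.
\end{proof}

For $n\geq4$, the simple Euclidean Jordan algebras of rank $n$ consist of the real, complex, or quaternionic Hermitian matrices \cite{fk}. Writing a quaternionic matrix as a complex matrix of twice the size, we obtain the following.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, suppose that $n\geq4$ and $r\geq3$. Then $\dim\V=r+k\binom n2$ with $k\in\{1,2,4\}$, and $p$ or $p^2$ is the determinant of a linear pencil of complex Hermitian matrices that equals the identity at $e$. In particular, the hyperbolicity cone is spectrahedral.
\end{corollary}

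Our last result involves neither a distinguished direction nor a Galois assumption.

\begin{corollary}\label{direction free}
Let $p$ be an irreducible complete hyperbolic polynomial of degree $n$ on $\V$, with closed hyperbolicity cone $K$. The following are equivalent:
\begin{itemize}
\item[$(a)$] Any two interior points of $K$ lie in a three-dimensional subspace on which $p$ is a product of real linear forms.
\item[$(b)$] $\V$ is a subspace of codimension at most $n-3$ in a simple Euclidean Jordan algebra of rank $n$ and meets the interior of its symmetric cone, $K$ is the intersection of $\V$ with that cone, and $p$ is a constant multiple of the restricted determinant.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)\Rightarrow(b)$: A generic real line in the direction $e$ meets $\{p=0\}$ in $n$ distinct real points. So this hypersurface has smooth real points, and $p$ is irreducible over $\C$. By the uniform position principle, the projection of an irreducible reduced complex hypersurface of degree $n$ from a point outside a certain proper algebraic subset has monodromy group $S_n$; see \cite{ccm}. Hence there is an interior point $e'$ of $K$ such that $p(te'-x)$ has Galois group $S_n$ over $\C(\V)$, and so over $\R(\V)$. The polynomial $p/p(e')$ is complete and hyperbolic relative to $e'$, with the same cone \cite{garding}. In the induced system, $(a)$ gives $\dim C(a)\geq3$ for all interior points $a$ of $K$. By Proposition \ref{regular}$(a)$, $r\geq3$, and Theorem \ref{main} applies.

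$(b)\Rightarrow(a)$: Let $x$ and $y$ be interior points of $K$. They are interior to the symmetric cone. The quadratic representation of $x^{-1/2}$ takes $x$ to the unit and multiplies the determinant by a constant \cite{fk}. So we may assume that $x$ is the unit. The span of a Jordan frame of $y$ then contains $x$ and $y$, meets $\V$ in dimension at least three, and the determinant splits on it.
\end{proof}

\noindent{\bf Concluding remarks.} Proposition \ref{decomposition} and Theorem \ref{rigidity} together apply to every complete hyperbolic polynomial. In each simple component, either a generic element $a$ strongly commutes only with elements of $\spn\{e,a\}$, or the component is a subspace of an isoparametric model and its rank is exactly the one given by the dimension count. The Galois assumption in Theorem \ref{main} cannot be omitted: for large $l$, the system in Example \ref{singular} has higher rank, and its dimension exceeds that of every simple Euclidean Jordan algebra of rank $2k$. We have not described the exceptional commuting pairs that may occur in systems of rank two.

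\begin{thebibliography}{99}

\bibitem{ballmann} W. Ballmann, Nonpositively curved manifolds of higher rank, Ann. of Math. 122 (1985), 597--609.

\bibitem{bgls} H.H. Bauschke, O. G\"uler, A.S. Lewis, and H.S. Sendov, Hyperbolic polynomials and convex analysis, Canad. J. Math. 53 (2001), 470--488.

\bibitem{bco} J. Berndt, S. Console, and C. Olmos, {\it Submanifolds and Holonomy}, 2nd ed., CRC Press, 2016.

\bibitem{bs} K. Burns and R. Spatzier, Manifolds of nonpositive curvature and their buildings, Publ. Math. IH\'ES 65 (1987), 35--59.

\bibitem{ccm} M.G. Cifani, A. Cuzzucoli, and R. Moschetti, Monodromy of projections of hypersurfaces, arXiv:2002.09698.

\bibitem{dt} M. Dajczer and R. Tojeiro, {\it Submanifold Theory: Beyond an Introduction}, Springer, 2019.

\bibitem{fk} J. Faraut and A. Kor\'anyi, {\it Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{garding} L. G{\aa}rding, An inequality for hyperbolic polynomials, J. Math. Mech. 8 (1959), 957--965.

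\bibitem{gowda} M.S. Gowda, Optimizing certain combinations of spectral and linear/distance functions over spectral sets, arXiv:1902.06640.

\bibitem{gs} M.S. Gowda and D. Sossa, Some commutation principles for optimization problems over transformation groups and semi-FTvN systems, arXiv:2503.08654.

\bibitem{gurvits} L. Gurvits, Combinatorics hidden in hyperbolic polynomials and related topics, arXiv:math/0402088.

\bibitem{hl} E. Heintze and X. Liu, Homogeneity of infinite dimensional isoparametric submanifolds, Ann. of Math. 149 (1999), 149--181.

\bibitem{hv} J.W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math. 60 (2007), 654--674.

\bibitem{lpr} A.S. Lewis, P.A. Parrilo, and M.V. Ramana, The Lax conjecture is true, Proc. Amer. Math. Soc. 133 (2005), 2495--2499.

\bibitem{mt} T.S. Motzkin and O. Taussky, Pairs of matrices with property L, Trans. Amer. Math. Soc. 73 (1952), 108--114.

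\bibitem{olmos} C. Olmos, Homogeneous submanifolds of higher rank and parallel mean curvature, J. Differential Geom. 39 (1994), 605--627.

\bibitem{pt} R.S. Palais and C.-L. Terng, {\it Critical Point Theory and Submanifold Geometry}, Lecture Notes in Math. 1353, Springer, 1988.

\bibitem{terng85} C.-L. Terng, Isoparametric submanifolds and their Coxeter groups, J. Differential Geom. 21 (1985), 79--107.

\bibitem{terng86} C.-L. Terng, Convexity theorem for isoparametric submanifolds, Invent. Math. 85 (1986), 487--492.

\bibitem{terng87} C.-L. Terng, Submanifolds with flat normal bundle, Math. Ann. 277 (1987), 95--111.

\bibitem{thorbergsson} G. Thorbergsson, Isoparametric foliations and their buildings, Ann. of Math. 133 (1991), 429--446.

\bibitem{wei} D. Wei, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592.

\bibitem{zimmer} A. Zimmer, A higher rank rigidity theorem for convex real projective manifolds, arXiv:2001.05584.

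\end{thebibliography}

\end{document}
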